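# The Price of Effort in Teams of Reinforcement Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal who sees only whether a joint project succeeded can make independent reinforcement learners work by choosing rewards under which effort is the iterated dominance solution. This can cost exponentially more than making effort a Nash equilibrium. We ask what effort costs when rewards may change between rounds, and find that learners can be cheaper than Nash players. For binary effort and any strictly increasing success function, we determine the least long-run payment that keeps the whole team working in all but an arbitrarily small fraction of rounds. This price is a minimum over orderings of the agents. It never exceeds the Nash payment, and can be smaller by a factor linear in the team size. Observing outcomes suffices to attain it against mean-based learners. No principal can improve on it against REINFORCE with polynomially decaying steps, even if she observes the agents' actions and policies. If shirking must die out altogether, the price is exactly the Nash payment. We also determine the optimal profit against a mean-based team over a long known horizon.

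## 1 Introduction

Agents who share a project learn from rewards that depend on their peers, so a reward scheme that sustains effort in equilibrium may fail to teach it. In *Multiagent Reinforcement Learning in Games with an Iterated Dominance Solution*, Bachrach et al. (2019) observe such failures under the Nash scheme of Babaioff et al. (2006). They recommend a scheme in the style of Winter (2004), which ranks the agents and makes each willing to work once its predecessors do. In their five-agent project this costs over 900 times the Nash payment. All of these schemes keep rewards fixed. If the principal may vary them, how cheaply can she keep a learning team at work? Is the Nash payment even a lower bound?

Consider two agents whose effort costs 1/3 each. Success is worth 1 to the principal, and has probability 0, 1/3 or 1 when zero, one or two agents work. Fixed success rewards can yield a profit only if $r_1+r_2<1$. The agent with the smaller reward then has shirking as a dominant strategy, and once it shirks, so does the other. Yet we show that the principal can earn almost 1/6 per round from learners, indefinitely. She lets both agents stop working briefly, pays the first a burst of large rewards while the second still shirks, and then pays the second. Both keep working for a long time on the strength of this experience, and she repeats the cycle. The first agent is cheap because it is paid when success depends on it alone.

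This cannot be done for everybody. A learner that has been paid in advance keeps working, so it is unavailable as a shirker when its colleague is paid. We show that this is the only obstruction.

**Our contribution:** We identify the price of effort as the quantity $B(N)$ in equation (1). We attain it against all mean-based teams (Theorem 3.2), including the importance weighted Monte Carlo agents of Bachrach et al. and REINFORCE (Williams, 1992) with decaying steps. We prove a matching lower bound for these REINFORCE agents (Theorem 3.3), and show that exact convergence costs the Nash payment (Theorem 3.4). Finally, Theorem 3.5 gives the optimal dynamic contract for a team with binary effort. Guruganesh et al. (2024) solved the single-agent success/failure problem and left teams open. Section 6 compares our results with earlier work.

### 1.1 Preliminaries

A **joint project** has agents $N=\{1,\dots,n\}$. Agent $i$ either works at cost $c_i>0$ or shirks at no cost. When the set $S$ works, the project succeeds with probability $P(S)$. We assume that all marginal contributions
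$$\Delta_i(S)=P(S\cup\{i\})-P(S\setminus\{i\})$$
are positive, and denote the smallest by $\Delta_{\min}$. The principal knows $P$ and the costs.

In round $t$ she offers rewards $r_t\in[0,R]^n$, a set $S_t$ works, and an outcome $Y_t\in\{0,1\}$ is drawn with mean $P(S_t)$. Writing $I_{i,t}=\mathbb 1\{i\in S_t\}$, agent $i$ receives $G_{i,t}=r_{i,t}Y_t-c_iI_{i,t}$. The payment and its mean given $S_t$ and $r_t$ are
$$X_t=Y_t\sum_i r_{i,t},\qquad \bar X_t=P(S_t)\sum_i r_{i,t}.$$
A **schedule** chooses $r_t$ from the past, subject to some finite bound $R$. Our constructions use only past outcomes, while our lower bounds allow the entire past. We write $\mathbb E_t$ and $\Pr_t$ for conditioning on the past and on $r_t$.

For a given team, $\mathrm{Price}(\epsilon)$ is the infimum of all $D$ such that some schedule almost surely gives
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb 1\{S_t\ne N\}\le\epsilon,\qquad \limsup_{T\to\infty}\frac1T\sum_{t\le T}X_t\le D.$$

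The reward $c_i/\Delta_i(S)$ makes agent $i\in S$ indifferent. Its expected cost is the **unit price**
$$\pi_i(S)=c_iP(S)/\Delta_i(S).$$
The **Nash payment** is thus $B_{\rm Nash}=\sum_i\pi_i(N)$. For $A\subseteq N$ of size $m$, define
$$B(A)=\min_{(i_1,\dots,i_m)}\ \sum_{k=1}^m\ \min_{\{i_1,\dots,i_k\}\subseteq Q_k\subseteq N}\pi_{i_k}(Q_k),\tag{1}$$
where the outer minimum is over orderings of $A$, and $B(\emptyset)=0$. Iterated dominance pays each agent enough for the least favorable behavior of its successors. Formula (1) uses their most favorable behavior.

Deleting an agent from an ordering, or appending one to it, shows that
$$0\le B(A\cup\{i\})-B(A)\le\pi_i(S)\qquad\text{whenever }A\cup\{i\}\subseteq S.\tag{2}$$

## 2 Multi-Agent RL under Changing Rewards

### 2.1 Learning Dynamics in Joint Projects

Fix $\beta\in[0,1)$, and let $w_t=t^{-\beta}$ and $W_t=\sum_{s\le t}w_s$. Then $tw_t\le W_t\le tw_t/(1-\beta)$. The **balance** of agent $i$ is the weighted advantage of working so far, in units of its cost:
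$$u_{i,t}=\sum_{s<t}w_s\left(\frac{r_{i,s}\Delta_i(S_s)}{c_i}-1\right).$$
Round $t$ is an **$\eta$-error** if some agent shirks with $u_{i,t}>\eta W_t$ or works with $u_{i,t}<-\eta W_t$.

We say that a random sequence $Z_t$ **vanishes** if, for all $R,\theta>0$, we have $\Pr(\sup_{t\ge T}|Z_t|>\theta)\to0$ as $T\to\infty$, uniformly over schedules bounded by $R$. This implies $Z_t\to0$ almost surely.

**Definition 2.1.** *A team is $\beta$-mean-based if, for every $\eta>0$, the sequence $\Pr_t(\text{round }t\text{ is an }\eta\text{-error})$ vanishes.*

This is a weighted, infinite-horizon form of the notion of Braverman et al. (2018). We use two standard facts.

**(F1)** If a martingale $M_t$ starts at zero and its increments have second moments at most $v_t$, the Hájek–Rényi–Chow inequality (Chow, 1960) gives
$$\Pr\Big(\sup_{t\ge T}|M_t|/W_t>\theta\Big)\le\theta^{-2}\sum_t \frac{v_t}{\max(W_t,W_T)^2}.$$
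Hence $M_t/W_t$ vanishes if $\sum_t v_t/W_t^2<\infty$ and $v_t$ depends on the schedule only through $R$. In particular, bounded variables may be replaced by their conditional means in weighted or plain averages.

**(F2)** By summation by parts, the upper limit of the $w$-weighted averages of a bounded sequence is at most that of its plain averages.

Let $L_t^\eta$ be the total weight of the $\eta$-errors up to round $t$. For a mean-based team, (F1) shows that $L^\eta_t/W_t$ vanishes, and so does the plain frequency of errors.

The agents in the next two subsections draw their actions independently, with probabilities $p_{i,t}$ of working. Their initial scores are arbitrary but fixed. Both kinds accumulate the estimator
$$\xi_{i,t}=\frac{G_{i,t}}{c_i}\cdot\frac{I_{i,t}-p_{i,t}}{p_{i,t}(1-p_{i,t})}.$$
Given the past, $r_t$ and the other agents' actions, its mean is $r_{i,t}\Delta_i(S_t)/c_i-1$. Moreover,
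$$\mathbb E_t|\xi_{i,t}|\le C,\qquad \mathbb E_t\xi_{i,t}^2\le \frac{C}{p_{i,t}(1-p_{i,t})}.\tag{3}$$
Constants $C$ may depend on the game, the learners and $R$, but not on $t$.

#### 2.1.1 REINFORCE Agents

Agent $i$ has two softmax logits and step size $\alpha_iw_t$, where $\alpha_i>0$ and $0<\beta<1$. With $\sigma(x)=1/(1+e^{-x})$, the difference of its logits satisfies
$$p_{i,t}=\sigma(x_{i,t}),\qquad x_{i,t+1}=x_{i,t}+2\alpha_iw_tG_{i,t}(I_{i,t}-p_{i,t}).$$
Put $\psi(x)=2x+2\sinh x$ and $z_{i,t}=\psi(x_{i,t})/(2\alpha_ic_i)$.

**Lemma 2.2.** *We have $z_{i,t+1}-z_{i,t}=w_t\xi_{i,t}+\zeta_{i,t}$, where*
$$\mathbb E_t|\zeta_{i,t}|\le Cw_t^2,\qquad \mathbb E_t(z_{i,t+1}-z_{i,t})^2\le Cw_t^2(1+|z_{i,t}|).$$
*For every $z$ between $z_{i,t}$ and $z_{i,t+1}$, the quantity $1+|z|$ is within a factor $C$ of $1/(p_{i,t}(1-p_{i,t}))$.*

*Proof.* Drop the index $i$. We have $\psi'=1/(\sigma(1-\sigma))$ and $|\psi''|\le\psi'$. Both $\psi'(x)$ and $1+|\psi(x)|$ are within constant factors of $e^{|x|}$. An update moves $x$ by at most $Cw_t|I_t-p_t|$, which gives the last claim. Taylor's theorem then gives
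$$|\zeta_t|\le Cw_t^2\frac{(I_t-p_t)^2}{p_t(1-p_t)},\qquad |z_{t+1}-z_t|\le Cw_t\frac{|I_t-p_t|}{p_t(1-p_t)}.$$
The moment bounds follow from $\mathbb E_t(I_t-p_t)^2=p_t(1-p_t)$. ∎

#### 2.1.2 Importance Weighted Monte Carlo Agents

Consider the algorithm IW-MCPI of Bachrach et al. with exploration rate $t^{-\gamma}$, where $0<\gamma<1$. The difference of its two scores satisfies
$$p_{i,t}=(1-t^{-\gamma})\sigma(x_{i,t})+t^{-\gamma}/2,\qquad x_{i,t+1}=x_{i,t}+c_i\xi_{i,t}.$$
Here we set $\beta=0$, $z_{i,t}=x_{i,t}/c_i$ and $\zeta_{i,t}=0$.

**Lemma 2.3.** *A REINFORCE team is $\beta$-mean-based, and an IW-MCPI team is $0$-mean-based.*

*Proof.* In both cases $z_{i,t}-u_{i,t}=z_{i,1}+M_{t-1}+\sum_{s<t}\zeta_{i,s}$, where $M$ is a martingale whose increments have second moments at most $w_t^2\,\mathbb E\xi_{i,t}^2$. For IW-MCPI this is at most $Ct^\gamma$, so (F1) applies.

For REINFORCE, (3) and Lemma 2.2 give $\mathbb E|z_{i,t}|\le CW_t$, and hence $\mathbb E\xi_{i,t}^2\le CW_t$. Since $\sum_t w_t^2/W_t\le\sum_t t^{-1-\beta}<\infty$, (F1) applies again. Also,
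$$\mathbb E\sup_{t\ge T}\frac1{W_t}\sum_{s<t}|\zeta_{i,s}|\le C\sum_s\frac{w_s^2}{\max(W_s,W_T)}\longrightarrow0.$$

Thus $(z_{i,t}-u_{i,t})/W_t$ vanishes for both algorithms. Once its absolute value is at most $\eta/2$, the inequality $|u_{i,t}|>\eta W_t$ forces $z_{i,t}$ to have the same sign as $u_{i,t}$ and magnitude at least $\eta W_t/2$. The probability of the opposite action is then bounded by a deterministic sequence tending to zero. ∎

## 3 The Price of Effort

### 3.1 Paying Agents in Advance

Fix $A\subseteq N$, with an ordering and sets $Q_k$ that attain (1). The principal records an **expiry date** $e_i$ for each agent, the round until which she has paid it to work. A **slot** is a block $U$ of $g$ consecutive rounds. To **extend $i$ to $e$** in slot $U$, she sets
$$Q=\{i\}\cup\{j\ne i:e_j\ge\max U\}$$
and, in every round of $U$, offers agent $i$ the reward
$$\frac{c_i}{\Delta_i(Q)}\cdot\frac{W_e-W_{e_i}}{\sum_{t\in U}w_t}.\tag{4}$$
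She offers the others nothing, and afterwards sets $e_i=e$. In an **idle** round she offers nothing to anyone. Let $J=n(n+2)$.

---

**Algorithm 1: One epoch $(a,b]$, where $Jg\le b-a$ and all $e_i\le a$**

1. For $k=1,\dots,|A|$, let $f=a+k(n+2)g$ and use the next $n+2$ slots as follows.
   - Leave one slot idle.
   - In the next $n-1$ slots, extend the members of $Q_k\setminus\{i_1,\dots,i_k\}$ to $f$, one per slot, leaving unused slots idle. These are the *short extensions*.
   - In the next slot, extend $i_k$ to $b$. This is the *long extension*.
   - Leave one slot idle.
2. Leave the remaining rounds idle.

---

At the start of stage $k$, agents $i_1,\dots,i_{k-1}$ have date $b$, and all other dates are at most $f-(n+2)g$. Hence the long extension has $Q=Q_k$.

Call the rounds in $(a+(J+1)g,\ b-g]$ **coasting** rounds, and set $Q=A$ in them. In every extension or coasting round $t$, each agent $j$ that is not being extended satisfies
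$$e_j\ge t+g\ \text{ if }j\in Q,\qquad e_j\le t-1-g\ \text{ if }j\notin Q.\tag{5}$$

A **run** starts after some round $t_0\ge0$ and resets all dates to zero. It idles through a round $a_0\ge t_0$, and then plays consecutive epochs $(a_0,a_1],(a_1,a_2],\dots$. We require $g\ge\lambda b$ in every epoch, for a fixed $\lambda>0$. Put
$$\kappa=(1-\beta)\lambda,\qquad R=\frac{\max_i c_i}{\kappa\Delta_{\min}},\qquad \rho=\frac{R}{\min_i c_i},\qquad \eta=\frac{\kappa}{2+2\rho}.$$
Since $gw_b\ge\kappa W_b$, the rewards (4) are at most $R$.

**Lemma 3.1.** *Suppose that all rewards before the run were at most $R$, that $W_{t_0}\le\eta W_{a_0}$, and that $L_t^\eta\le\eta W_t$ for all $t\ge a_0$. Outside $\eta$-errors, we have $S_t=A$ in coasting rounds and $S_t\cup\{i\}=Q$ while $i$ is being extended. The sum of $\bar X_t$ over the non-error rounds of an extension is at most*
$$\pi_i(Q)(W_e-W_{e_i})/w_b.\tag{6}$$

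*Proof.* We use induction on $t$. Consider an extension or coasting round $t$ and an agent $j$ not being extended. If the others had acted as planned during $j$'s earlier extensions in this run, those rewards would have added exactly $W_{e_j}$ to its balance, by (4). By induction they did so except in error rounds. Each error round $s$, and each round $s\le t_0$, changes the total added by at most $\rho w_s$. Therefore
$$|u_{j,t}-(W_{e_j}-W_{t-1})|\le\rho(W_{t_0}+L_t^\eta)\le2\rho\eta W_t.$$
By (5), $W_{e_j}-W_{t-1}$ has magnitude at least $gw_b\ge\kappa W_t$, and is positive exactly when $j\in Q$. So $u_{j,t}$ has the same sign and magnitude at least $2\eta W_t$. Unless $t$ is an error, $j$ acts as planned.

Finally, $P(S_t)\le P(Q)$ in the non-error rounds of an extension, and $\sum_{t\in U}w_t\ge gw_b$. This gives (6). ∎

Early errors could derail a run, so the principal checks the outcomes and restarts when necessary.

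**Theorem 3.2.** *For every $\beta\in[0,1)$ and $\epsilon>0$ there is a schedule, using only past outcomes, such that against every $\beta$-mean-based team, almost surely,*
$$\limsup_T\frac1T\sum_{t\le T}\mathbb 1\{S_t\ne N\}\le\epsilon,\qquad \limsup_T\frac1T\sum_{t\le T}X_t\le B(N)+\epsilon.$$
*Consequently $\mathrm{Price}(\epsilon)\le B(N)$ for every $\epsilon>0$.*

*Proof.* Take $A=N$ and a small $\delta\le1/(2J)$. The constants in $O(\delta)$ below depend only on the game. Use epochs with
$$b=\lceil(1+\delta)a\rceil,\qquad g=\lceil\delta^2a\rceil,\qquad \lambda=\delta^2/2.$$
In each run, let $a_0$ be the least integer with $a_0\ge\max(t_0,\delta^{-2})$ and $W_{t_0}\le\eta W_{a_0}$. Every epoch then has $b\le(1+2\delta)a$ and $\lambda b\le g\le2\delta(b-a)$.

After each round $T\ge2(1+nR)a_0/\delta$, the principal tests whether
$$\sum_{t\le T}X_t\le(B(N)+\epsilon)T,\qquad \sum_{t\le T}Y_t\ge(P(N)-\epsilon\Delta_{\min})T.\tag{7}$$
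If the test fails, she starts a new run with $t_0=T$.

The whole schedule is bounded by $R$. Hence there is almost surely a finite $t^*$ such that, for all $t\ge t^*$:

- $L_t^\eta\le\eta W_t$, and at most $\delta t/(1+nR)$ errors have occurred;
- $|\sum_{s\le t}(X_s-\bar X_s)|\le\delta t$ and $|\sum_{s\le t}(Y_s-P(S_s))|\le\delta t$.

Lemma 3.1 applies to any run started after $t^*$. In each of its epochs except the first, all dates initially equal $a$, so (6) is at most $(1+2\delta)\pi_i(Q)(e-e_i)$. Outside errors, the long extensions therefore contribute at most $(1+2\delta)B(N)(b-a)$ to $\sum\bar X_t$. There are at most $n^2$ short extensions, each with $e-e_i\le Jg$, and they contribute $O(\delta)(b-a)$. All but $O(\delta)(b-a)$ rounds of the epoch are coasting.

At a test time $T$, the current epoch ends by round $(1+2\delta)T$. The rounds up to $a_1$ and the error rounds together number at most $2\delta T$, and contribute at most $2\delta T$ to $\sum\bar X_t$. So the total payment is at most $(B(N)+O(\delta))T$, and there are at least $(P(N)-O(\delta))T$ successes. For small enough $\delta$, such a run passes every test.

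There is thus almost surely a last run, and (7) holds for all large $T$. This is the claimed payment bound. The bound on shirking follows from (F1) and $P(N)-P(S_t)\ge\Delta_{\min}\mathbb 1\{S_t\ne N\}$. Applying the result with arbitrarily small $\epsilon'\le\epsilon$ gives the bound on $\mathrm{Price}(\epsilon)$. ∎

### 3.2 A Matching Lower Bound for REINFORCE

To rule out cheaper schedules, we assign a value to the effort that has been bought but not yet delivered. A natural candidate is the Lovász extension of $B$ (Lovász, 1983), evaluated at the positive part of the balances:
$$\Lambda(u)=\int_0^\infty B(\{i:u_i>s\})\,ds.\tag{8}$$
If agents with positive balances work, (2) suggests that a payment cannot raise $\Lambda$ by more than it costs. When all balances are large, a unit of time uses up $B(N)$. However, REINFORCE agents randomize, and noise could create value at the corners of $\Lambda$. We therefore smooth it on a scale proportional to the balances.

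**Theorem 3.3.** *For a REINFORCE team with $0<\beta<1$, there is a constant $C_*$, depending only on the game and the $\alpha_i$, such that for all $\epsilon>0$,*
$$B(N)-C_*\sqrt\epsilon\le\mathrm{Price}(\epsilon)\le B(N).$$

*Proof.* The upper bound follows from Lemma 2.3 and Theorem 3.2. For the lower bound, note that $e^x-1\le\psi(x)\le3e^x$ for $x\ge0$. So there is $C_0\ge1$, depending only on the $\alpha_ic_i$, such that for all $K\ge1$,
$$z_{i,t}\ge K\ \Rightarrow\ 1-p_{i,t}\le\frac{C_0}{K},\qquad z_{i,t}\le2K\ \Rightarrow\ 1-p_{i,t}\ge\frac1{C_0K}.\tag{9}$$

*The potential.* Fix $K\ge2nC_0$. Let $\chi$ be smooth and nondecreasing, equal to 0 on $(-\infty,1]$ and to 1 on $[1+1/K,\infty)$. For $y\in[0,1]^n$, let $\tilde B(y)$ be the expectation of $B(A)$ when $A$ contains each $i$ independently with probability $y_i$. Define
$$\Phi(z)=\int_K^\infty\tilde B(y(s))\,ds,\qquad y_i(s)=\chi(z_i/s).$$
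The integrand is zero for $s\ge\max_i z_i$. Thus $\Phi$ is smooth and nonnegative, with
$$\partial_i\Phi(z)=\int_K^\infty\partial_i\tilde B(y(s))\,\chi'(z_i/s)\,\frac{ds}s.$$
By (2), this integrand is nonnegative. We need three estimates.

First, let $H=\{j:z_j>K\}$. If $i\notin H$, then $\partial_i\Phi(z)=0$. If $i\in H$, then $\partial_i\tilde B(y(s))$ is an average of increments $B(A\cup\{i\})-B(A)$ with $A\subseteq H$. Since $\int\chi'(v)\,dv/v\le1$, inequality (2) gives $\partial_i\Phi(z)\le\pi_i(S)$ for all $S\supseteq H$. In both cases,
$$\partial_i\Phi(z)\,\Delta_i(S)/c_i\le P(S)\qquad\text{for all }S\supseteq H.\tag{10}$$

Second, $z_i/s\le1+1/K$ wherever $\chi'(z_i/s)\ne0$. If $\min_i z_i\ge2K$, it follows that
$$\sum_i\partial_i\Phi(z)\ge\frac1{1+1/K}\int_K^\infty-\frac{d}{ds}\tilde B(y(s))\,ds=\frac{B(N)}{1+1/K}.\tag{11}$$

Third, the integrand defining $\partial_i\partial_j\Phi$ is $O(s^{-2})$, and is zero unless $z_i,z_j\in[s,2s]$. This includes the case $i=j$. As $s\ge1$, we obtain
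$$|\partial_i\partial_j\Phi(z)|\le\frac{C}{\sqrt{(1+|z_i|)(1+|z_j|)}},\tag{12}$$
where $C$ may now also depend on $K$.

*One round.* Expand $\Phi$ along the segment from $z_t$ to $z_{t+1}$. By (12) and the last claim of Lemma 2.2, the second-order remainder is at most $C\sum_i(z_{i,t+1}-z_{i,t})^2/(1+|z_{i,t}|)$. The gradient is bounded, by (10) with $S=N$. The moment bounds of Lemma 2.2 therefore give
$$\mathbb E_t\Phi(z_{t+1})-\Phi(z_t)\le w_t\sum_i\partial_i\Phi(z_t)\left(\frac{r_{i,t}\,\mathbb E_t\Delta_i(S_t)}{c_i}-1\right)+Cw_t^2.\tag{13}$$

Let $F$ be the event that all agents with $z_{j,t}>K$ work. By (9), $\Pr_t(F^c)\le nC_0/K\le1/2$. With $C_1=2nC_0/\Delta_{\min}$, this yields
$$\mathbb E_t\Delta_i(S_t)\le(1+C_1/K)\,\mathbb E_t[\Delta_i(S_t)\mathbb 1_F].$$
By (10), the terms of (13) that contain rewards thus sum to at most $w_t(1+C_1/K)\mathbb E_tX_t$. Also, (9) gives $\Pr(\min_i z_{i,t}<2K)\le C_0K\Pr(S_t\ne N)$. Using (11) and $\partial_i\Phi\ge0$, we get
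$$\mathbb E\Phi(z_{t+1})-\mathbb E\Phi(z_t)\le w_t\left[\Big(1+\frac{C_1}K\Big)\mathbb EX_t-B(N)\frac{1-C_0K\Pr(S_t\ne N)}{1+1/K}\right]+Cw_t^2.$$

*Summation.* Suppose a schedule meets the bounds $\epsilon$ and $D$ in the definition of the price. By the reverse Fatou lemma and (F2), the weighted averages of $\Pr(S_t\ne N)$ and $\mathbb EX_t$ have upper limits at most $\epsilon$ and $D$. Sum the last inequality over $t\le T$ and divide by $W_T$. Since $\Phi\ge0$ and $\sum_{t\le T}w_t^2=o(W_T)$,
$$D\ge B(N)\,\frac{1-C_0K\epsilon}{(1+1/K)(1+C_1/K)}.$$
Neither $C_0$ nor $C_1$ depends on $R$. Taking $K=\epsilon^{-1/2}$ proves the claim for $\epsilon\le(2nC_0)^{-2}$, and enlarging $C_*$ covers the remaining values. ∎

### 3.3 Exact Convergence

The occasional shirking in Algorithm 1 is essential for beating the Nash payment.

**Theorem 3.4.** *Every $\beta$-mean-based team has $\mathrm{Price}(0)=B_{\rm Nash}$. This price is approached by schedules that use only outcomes and give $\Pr_t(S_t=N)\to1$ almost surely.*

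*Proof.* Suppose the rounds with $S_t\ne N$ almost surely have density zero. Rewards are bounded, so (F1) and (F2) give
$$\sum_{s<t}w_sX_s=\sum_i\pi_i(N)(u_{i,t}+W_{t-1})+o(W_t).$$
For each $\eta>0$, infinitely many rounds have $S_t=N$ and are not $\eta$-errors. In these rounds all balances are at least $-\eta W_t$. By (F2), the average payment has upper limit at least $(1-\eta)B_{\rm Nash}$. This proves the lower bound.

For the upper bound, fix $0<\theta\le1/3$. Call round $t$ *normal* if
$$\sum_{s<t}w_sY_s\ge(P(N)-\theta\Delta_{\min}/2)W_{t-1}.$$
Offer $(1+3\theta)c_i/\Delta_i(N)$ in normal rounds, and $2c_i/\Delta_{\min}$, which is at least as large, in all others. By (F1), almost surely in every late normal round, the weighted fraction of past rounds with $S_s\ne N$ is at most $\theta$. In those rounds,
$$u_{i,t}\ge\big((1+3\theta)(1-\theta)-1\big)W_{t-1}\ge\theta W_{t-1}.$$
A normal round lowers a balance by at most 1, and any other round raises it by at least $w_t$. Hence $\liminf_t u_{i,t}/W_t\ge\theta$, and Definition 2.1 gives $\Pr_t(S_t=N)\to1$. The weighted success rate then tends to $P(N)$, so all late rounds are normal. The average payment tends to $(1+3\theta)B_{\rm Nash}$. ∎

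### 3.4 Optimal Profit with a Known Horizon

Now let each success be worth $V\ge0$, and let the principal maximize profit over $T$ rounds. She need not make everyone work. Set $\beta=0$ and
$$\Pi=\max_{A\subseteq N}\,[VP(A)-B(A)].$$

**Theorem 3.5.** *(i) For every $\epsilon>0$ there are reward sequences, one for each horizon $T$ and with a common bound, whose expected profit against any $0$-mean-based team is at least $(\Pi-\epsilon)T-o(T)$.*

*(ii) There is a $0$-mean-based team without regret against which every schedule has expected profit at most $\Pi T$, for every $T$.*

*Proof.* (i) Take a maximizing $A$ and a small $\delta$. Use one run with $t_0=0$ and a single epoch $(a,T]$, where $a=g=\lceil\delta T\rceil$ and $\lambda=\delta$. By the uniformity in Definition 2.1, the hypotheses of Lemma 3.1 hold with probability tending to one, and the expected number of errors is $o(T)$. By (6), the long extensions cost at most $B(A)T$ and the short ones $O(\delta T)$. All but $O(\delta T)$ rounds are coasting. Choosing $\delta$ small proves the claim.

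(ii) After seeing $r_t$, the team chooses $S_t$ so that
$$u_{i,t+1}\ge0\ \text{ for }i\in S_t,\qquad u_{i,t+1}\le0\ \text{ for }i\notin S_t.\tag{14}$$
To find such a set, assign the agents with $r_{i,t}=0$ according to the sign of $u_{i,t}-1$. Assign the rest to maximize
$$P(S)+\sum_{i\in S:\ r_{i,t}>0}c_i(u_{i,t}-1)/r_{i,t}.$$
Including such an agent $i$ changes this objective by $c_iu_{i,t+1}/r_{i,t}$, so a maximizer satisfies (14).

Balances have bounded increments, so $\eta$-errors stop after a time depending only on $\eta$, $R$ and the costs. The team is therefore mean-based. It has no regret because (14) gives $\sum_{t\le T}I_{i,t}(u_{i,t+1}-u_{i,t})\ge\max(u_{i,T+1},0)$, as in the be-the-leader argument of Kalai & Vempala (2005).

Let $v$ and $v'$ be zero outside $S_t$, with $v_i=u_{i,t}$ and $v_i'=u_{i,t+1}+1$ on $S_t$. Monotonicity of $B$ and (14) give
$$\Lambda(v)\le\Lambda(u_t),\qquad \Lambda(v')=B(S_t)+\Lambda(u_{t+1}).$$
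Move from $v$ to $v'$ one coordinate at a time. Coordinate $i\in S_t$ rises by $r_{i,t}\Delta_i(S_t)/c_i$, and all level sets in (8) stay inside $S_t$. By (2), this raises $\Lambda$ by at most $r_{i,t}P(S_t)$. Hence
$$\bar X_t\ge B(S_t)+\Lambda(u_{t+1})-\Lambda(u_t).$$
Since $\Lambda(u_1)=0$ and $\Lambda\ge0$, the expected profit is at most $\mathbb E\sum_{t\le T}[VP(S_t)-B(S_t)]\le\Pi T$. ∎

Against the team in (ii), the last inequality also gives $\mathrm{Price}(\epsilon)\ge(1-\epsilon)B(N)$. So Theorem 3.2 is tight for the class of mean-based teams when $\beta=0$ as well.

## 4 Analysis of Principal-Agent Games

Taking every $Q_k=N$ in (1) shows that $B(N)\le B_{\rm Nash}$. The inequality is strict exactly when $\pi_i(S)<\pi_i(N)$ for some $S$ and $i\in S$, since that agent can be placed first. In the example of the introduction, $B(N)=1/3+1/2=5/6$, whereas $B_{\rm Nash}=1$.

**Threshold projects:** Suppose each agent has cost $c$ and its own task. Tasks succeed independently, with probability $h$ under effort and $l$ otherwise, where $0<l<h<1$. The project needs at least $q$ successful tasks, where $1\le q\le n$. Let $P_m$ be its success probability when $m$ agents work.

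**Corollary 4.1.** *In a threshold project,*
$$B(N)=c\sum_{m=1}^n\frac{P_m}{P_m-P_{m-1}}.$$
*For $q=n$ this equals $B_{\rm Nash}$. For $q=1$ it is at most $\frac{1-l}{h-l}\cdot\frac{B_{\rm Nash}}n$.*

*Proof.* For $1\le m<n$, let $Z$ count the successes among $n-2$ tasks, $m-1$ of which receive effort. Put $F_j=\Pr(Z\ge q-j)$. Conditioning on the other two tasks gives
$$P_m^2-P_{m-1}P_{m+1}=(h-l)^2(F_1^2-F_0F_2)\ge0,$$
because the tail sequence of a sum of independent Bernoulli variables is log-concave. The unit price $\pi(m)=cP_m/(P_m-P_{m-1})$ is thus nondecreasing in $m$, and the smallest sets $Q_k$ are optimal in (1).

For $q=n$, the unit price is the constant $ch/(h-l)$. For $q=1$, we have $P_m-P_{m-1}=(h-l)(1-h)^{m-1}(1-l)^{n-m}$. Hence $\pi(m)\le\big(\frac{1-h}{1-l}\big)^{n-m}\pi(n)$, and summing the geometric series finishes the proof. ∎

Table 1 uses the parameters of Bachrach et al.: $n=5$, $c=10$, $h=0.8$ and $l=0.1$. Its first two rows are projects that they simulate.

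| Tasks needed | Dominant scheme | Iterated dominance | Nash payment | $B(N)$ |
|---|---|---|---|---|
| 5 | 234,057 | 53,497 | 57.1 | 57.1 |
| 4 | 14,629 | 3,549 | 128.6 | 74.6 |
| 1 | 44,629 | 44,629 | 44,629 | 11,459 |

Table 1: Expected payment per round, with fixed schemes evaluated at full effort and at their threshold rewards. Under iterated dominance, agent $k$ is offered $c/\min_{m\ge k}(P_m-P_{m-1})$.

When every task is needed, changing rewards removes the whole premium for iterated dominance. In the other two projects it also beats the Nash payment. When one task suffices, with these values of $h$ and $l$, a learning team of any size costs at most 9/7 of what the Nash scheme pays a single member.

## 5 Conclusion

Sustained effort from a learning team has two prices. Convergence to full effort costs the Nash payment, while tolerating an arbitrarily small rate of shirking reduces the cost to $B(N)$. The saving requires several agents, and persists when they have no regret. It also relies on large occasional rewards: our schedule has $R=O(\epsilon^{-2})$.

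Some cases remain unresolved. Our REINFORCE results assume decaying steps with a common exponent, and do not cover constant steps. For IW-MCPI itself and $\epsilon>0$ we prove only the upper bound, so its noise might allow a still lower price. We also do not know what replaces (1) when agents have several effort levels.

## 6 Appendix: Comparison with Existing Results

The closest work is Guruganesh et al. (2024). For one mean-based agent with success/failure outcomes, they show that it is optimal to pay for a while and then stop. Our coasting phases use this "free-fall" idea, which builds on Braverman et al. (2018) and Deng et al. (2019). Their advantage over fixed contracts fades as the horizon becomes uncertain, whereas the saving in Theorem 3.2 holds at all large horizons at once. Cai et al. (2023) study several mean-based learners in auctions, where the seller sees the bids.

Dütting et al. (2025) study coarse correlated equilibria of fixed team contracts, which describe the outcomes of no-regret learning. For binary effort and supermodular success functions, they prove that these equilibria earn the principal no more than pure Nash equilibria. Our introductory example is supermodular, so changing rewards makes the gap unbounded in that same class. The objective used to obtain (14) adapts the standard potential function for team contracts, which they also use.

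Zhang et al. (2023) steer no-regret learners to an equilibrium with vanishing average extra payments, using observations of play. The upper bound in Theorem 3.4 is a simple analogue for hidden actions. Halac et al. (2021) lower the cost of Winter's scheme for rational agents by making contracts private and random.

The idea of occasionally having one agent shirk in order to sharpen another's incentives appears in mediated contracts (Rahman & Obara, 2010; Rahman, 2012). Cacciamani et al. (2024) also show gains from combining randomized contracts with recommendations. A mediator can privately ask any agent to shirk in any round. Our principal sends no recommendations, and must wait for a balance to run out. This produces the constraint $Q_k\supseteq\{i_1,\dots,i_k\}$ in (1). Dropping it would give $\sum_i\min_{S\ni i}\pi_i(S)$, which for $q=1$ is smaller than $B(N)$ by a factor exponential in $n$. Theorem 3.3 shows that no schedule can evade this constraint against the REINFORCE agents of Section 2.1.1.
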